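# Communication complexity of distributed time-varying quadratic optimization in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately a network can track the minimizer of a time-varying strongly convex quadratic cost when local computation is free and messages are arbitrary bit strings. Consider a consensus problem in dimension $p$ on a connected graph of diameter $\Delta$, with sampling period $h$ and $K$ communication rounds per sample. The condition number is at most $\kappa\ge4$, the minimizer has acceleration at most $\sigma$, and the Hessians may drift at a given positive rate. With these parameters fixed and $p$ large, every method that sends $o(p^2)$ bits per sample has worst-case error $\Omega(\sigma h^2\rho/(1-\rho)^2)$, where $\rho=((\sqrt\kappa-1)/(\sqrt\kappa+1))^{K/\Delta}$. Backward Euler prediction with a Hessian-free correction attains this bound. For two nodes and a static cost, we also prove that small accuracy $\varepsilon$ requires $\Omega(p\sqrt\kappa\log(1/\varepsilon))$ bits, for every randomized protocol and any number of rounds, once $p$ exceeds a fixed power of $\sqrt\kappa\log(1/\varepsilon)$. This is tight up to a factor $\log p$.

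**Keywords:** distributed optimization; prediction-correction; backward Euler prediction; communication complexity

**Mathematics Subject Classification:** 68Q11, 90C25, 90C60

## 1. Introduction

In time-varying distributed optimization, the nodes of a network follow the minimizer of a cost that changes while they compute. Applications include power systems, transportation and robotics [2]. The cost is sampled with period $h$, and only a limited amount of communication fits between two samples.

Prediction-correction methods forecast the next minimizer and then refine the forecast. Simonetto et al. [3] decentralized both steps using the truncated Hessian series of network Newton methods [4]. Sun, Zhu and Xu [1] replaced the prediction by the backward Euler formula $2x_k-x_{k-1}$. They reported errors between $O(h^2)$ and $O(h^4)$, depending on the number of rounds, and proposed simplifying the Hessian computations in the correction as future work. Higher-order extrapolation is analyzed in [5].

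These methods let each node use its whole local Hessian while transmitting only vectors. Can local second-order computation, or a better encoding of the messages, reduce the communication needed for a given accuracy?

The known lower bounds do not settle this question. The tracking bound of [6] and the round bounds of Arjevani and Shamir [7] and Scaman et al. [8] require iterates to lie in prescribed linear spans. Matrix-vector bounds such as [9] restrict access to the data. For unrestricted protocols, Tsitsiklis and Luo [10] proved a bound of order $p\log(1/\varepsilon)$ bits, later extended to many machines [11], which does not capture the factor $\sqrt\kappa$. Bounds of order $p^2$ are known for exact solutions [12] and for one-round or one-pass algorithms [7, 13]. To our knowledge, the accelerated rate has not been shown optimal for unrestricted interactive protocols, either in rounds or in bits.

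Our contributions are as follows.

1) We prove a tracking lower bound for all distributed methods whose traffic, over the time in which the Hessians can change completely, is sufficiently small compared with $p^2$. It applies to consensus problems and to the coupled problem of [1].

2) For quadratic consensus problems on every connected graph, we match the bound in terms of rounds up to an absolute constant. The method uses backward Euler prediction and no Hessians.

3) For two nodes and static quadratic costs in high dimension, we determine the bit complexity up to a factor $\log p$, including its dependence on the condition number.

The proof uses a continuous analogue of pointer chasing [14], with random rotations in place of pointers. The bound on bits also uses a step inspired by presampling [15] and density restoration [16].

Section 2 defines the model, and Section 3 gives the algorithm. Section 4 states the results. Section 5 presents the hard example, and Section 6 concludes. The proofs are in the Supplementary.

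## 2. Preliminaries

Consider a connected undirected graph with $n\ge2$ nodes and diameter $\Delta$. Node $i$ has a cost $f^i(\cdot\,;t)$ on $\mathbb R^p$. The *coupled problem* of [1, 3] is to minimize

$$F(x;t)=\sum_i f^i(x^i;t)+\sum_{i\sim j}g^{i,j}(x^i,x^j),\qquad x=(x^1,\dots,x^n)\in\mathbb R^{np}. \tag{2.1}$$

A typical coupling is the penalty $g^{i,j}=\beta^{-2}\|x^i-x^j\|^2$. Enforcing agreement exactly gives the *consensus problem*, with cost

$$F(x;t)=\sum_i f^i(x;t),\qquad x\in\mathbb R^p. \tag{2.2}$$

Let $x^*(t)$ be the minimizer. The target $x^{*i}(t)$ of node $i$ is the $i$th block of $x^*(t)$ in (2.1), and $x^*(t)$ itself in (2.2).

A *$(K,B)$-method* works as follows. At time $t_k=kh$, node $i$ knows $f^i(\cdot\,;t)$ for all $t\le t_k$. The nodes perform $K\ge1$ synchronous rounds of communication with their neighbors, during which each node sends at most $B\ge1$ bits in total. Node $i$ then outputs $x_k^i$. The tracking error is

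$$\mathrm{err}=\limsup_{k\to\infty}\max_i\|x_k^i-x^{*i}(t_k)\|.$$

Message lengths follow a fixed schedule, so silence carries no information. Messages and outputs are otherwise arbitrary measurable functions of what the node knows. Memory, computation and shared randomness are unlimited. The graph, the couplings and the constants in the assumptions below are known to all nodes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $P_S$ is the orthogonal projection onto a subspace $S$. The letters $c,C$ denote positive absolute constants that may change from line to line. For curvature bounds $0<\mu<L$, put

$$\kappa=\frac L\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Psi(\rho)=\frac{\rho}{(1-\rho)^2}.$$

We assume $\kappa\ge4$ throughout. Thus $q\ge1/3$ and $c\sqrt\kappa\le1/\log(1/q)\le\sqrt\kappa$.

## 3. Algorithm

### 3.1. The correction step

Fix a sample of (2.2) with quadratic costs and $\mu I\preceq\nabla_{xx}F\preceq LI$. Suppose all nodes know a point $y_0$ with $\|y_0-x^*\|\le R$. We apply $J$ steps of the Chebyshev iteration [17]. With $\zeta=(L+\mu)/(L-\mu)$ and $\tau_j=(q^j+q^{-j})/2$, it reads

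$$\tau_1y_1=\zeta y_0-\frac{2g_0}{L-\mu},\qquad
\tau_{j+1}y_{j+1}=2\tau_j\Big(\zeta y_j-\frac{2g_j}{L-\mu}\Big)-\tau_{j-1}y_{j-1}. \tag{3.1}$$

The approximate gradient $g_j$ is obtained by modular quantization, as in [18]. Set

$$\omega_j=\frac{(L-\mu)R}{4J^2n\sqrt p\,\tau_j},\qquad Q=\lceil24J^2n\sqrt p\,\rceil.$$

Node $i$ rounds $\nabla f^i(y_j)/\omega_j$ to the nearest integer vector and reduces it modulo $Q$. These residues are flooded through the network in $\Delta$ rounds. Each node adds them, takes the representative in $(-Q/2,Q/2]^p$, and multiplies by $\omega_j$ to obtain $g_j$.

**Lemma 1.** *The correction uses $J\Delta$ rounds and gives $\|y_J-x^*\|\le4q^JR$.*

*Proof.* See Supplementary A. □

### 3.2. The prediction step

The starting point $y_0$ is the backward Euler prediction. If one sample provides too few rounds for a stable correction, we group $N$ samples and work on a stored cost, following the long-step idea of [6].

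**Algorithm 1: Backward Euler prediction with Chebyshev correction, at node $i$.**

Let $N$ be the least positive integer for which $J=\lfloor NK/\Delta\rfloor$ satisfies $q^J\le1/24$. Set $R=2\sigma(Nh)^2$, where $\sigma$ bounds $\|\ddot x^*\|$, and set $z_{-2}=z_{-1}=0$. For $l=0,1,\dots$:

1. Store $f^i(\cdot\,;t_{lN})$ and predict $y_0=2z_{l-1}-z_{l-2}$.
2. Run (3.1) on the stored costs during samples $lN,\dots,lN+N-1$. Set $z_l=y_J$.
3. If $N=1$, output $x_l^i=z_l$. Otherwise, at sample $lN+a$ with $0\le a<N$, output $z_{l-1}+(1+a/N)(z_{l-1}-z_{l-2})$.

## 4. Convergence analysis and lower bounds

**Assumption 1.** *The local costs and couplings are convex quadratics, and $\mu I\preceq\nabla_{xx}F\preceq LI$.*

**Assumption 2.** *The minimizer is twice differentiable, $\|\ddot x^*(t)\|\le\sigma$, and $x^*(0)=\dot x^*(0)=0$.*

**Assumption 3.** *The local Hessians satisfy $\|\nabla_{txx}f^i\|\le\nu$, where $\nu>0$.*

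Unlike [1], we do not bound $\nabla_xF$ or $\nabla_{tx}F$ on the whole space. The first bound is incompatible with strong convexity, and the second excludes quadratics with varying Hessians. Our lower bounds also hold for every larger class of costs.

**Theorem 1.** *For problem (2.2) under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathrm{err}\le C\sigma h^2\,\Psi(q^{K/\Delta}).$$

*Each message has at most $Cnp\log(np(K+\kappa))$ bits.*

*Proof.* See Supplementary A. □

The lower bounds come from a two-party problem. Alice holds $U$ and Bob holds $V$, which are independent Haar-distributed matrices in $SO(d)$. They first communicate for any number of rounds. An independent uniform unit vector $v_0$ is then revealed to both. After further communication, one party outputs an estimate $\hat u$ of

$$\bar u=(I-\theta VU)^{-1}v_0. \tag{4.1}$$

An *exchange* is a round in which both parties speak simultaneously.

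**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\theta\in[1/81,1)$, $\ell=1/(1-\theta)$ and $s\ge0$. Suppose a randomized protocol uses at most $b$ bits in total, where*

$$b+d\le c_0d^2/(s+\ell)^{16}.$$

*Suppose that, after $v_0$ is revealed, it uses either*

*(a) at most $2s$ exchanges, or*

*(b) at most $c_0sd$ bits, in any number of rounds.*

*Then, with probability at least $9/10$,*

$$\|\bar u\|^2\le2\ell\qquad\text{and}\qquad\|\hat u-\bar u\|\ge c\,\theta^s\sqrt\ell. \tag{4.2}$$

*Proof.* See Supplementary B. □

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Put $m=\min\{K/\Delta,\,C_0B/p\}$ and suppose that*

$$p+B\Big(1+\frac{L}{\nu h}+\frac{\sqrt\kappa}{m}\Big)\le\frac{c\,p^2}{(m+\sqrt\kappa)^{16}}. \tag{4.3}$$

*For every $(K,B)$-method there is an instance of (2.2), satisfying Assumptions 1–3, on which almost surely*

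$$\mathrm{err}\ge c\,\sigma h^2\,\Psi(q^m). \tag{4.4}$$

*For problem (2.1), the same statement holds with $m=\min\{K,\,C_0B/p\}$ and with $\Psi(q^{2m})$ in (4.4).*

*Proof.* See Supplementary C. □

Fix the graph and all parameters except $p$ and $B$. Condition (4.3) holds for large $p$ whenever $B=o(p^2)$, while Algorithm 1 uses $B=O(p\log p)$. In this regime, Theorems 1 and 2 show that the optimal error for (2.2) is of order

$$\sigma h^2\,\frac{\kappa\Delta^2}{K^2}\quad\text{if }K\le\Delta\sqrt\kappa,
\qquad\qquad
\sigma h^2q^{K/\Delta}\quad\text{if }K\ge\Delta\sqrt\kappa.$$

Local Hessian inverses, exact local minimization and compressed curvature messages can therefore improve on Algorithm 1 only by a constant factor in the worst case.

For problem (2.1) under (4.3), a guaranteed error of $Dh^4$ requires $m\ge c\sqrt\kappa\log(c\sigma/(Dh^2))$. Newton-type accuracy thus costs order $\sqrt\kappa\log(1/h)$ rounds and order $p\sqrt\kappa\log(1/h)$ bits per sample, whatever the correction step is.

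Some restriction like (4.3) is necessary. Nodes that can flood their entire costs need only $\Delta$ rounds, so $p^2$ cannot be replaced by a larger power of $p$. Theorem 2 makes no claim about the limit $h\to0$ with $p$ fixed.

The static consequence of Proposition 1 is as follows.

**Theorem 3.** *Let $0<\varepsilon\le c$, $\Lambda=\sqrt\kappa\log(1/\varepsilon)$ and $p\ge C\Lambda^{17}$. Two nodes hold quadratics on $\mathbb R^p$ with $\frac\mu2I\preceq\nabla^2f^i\preceq\frac L2I$, and the minimizer of their sum satisfies $\|x^*\|\le1$. Suppose a randomized protocol lets node 1 find $x^*$ within distance $\varepsilon$, with probability at least $1/2$ on every such instance. Then:*

*(i) it uses at least $cp\Lambda$ bits in the worst case;*

*(ii) if it uses at most $cp^2/\Lambda^{16}$ bits, it needs at least $\log(c/\varepsilon)/\log(1/q)$ rounds.*

*Proof.* See Supplementary C. □

By Lemma 1, $\lceil\log(4/\varepsilon)/\log(1/q)\rceil$ rounds and $O(p\Lambda\log p)$ bits suffice. Hence (i) is tight up to $\log p$, and (ii) has the exact coefficient of $\log(1/\varepsilon)$.

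## 5. Example

We now construct the costs used in the lower bounds. Let $d=\lfloor p/2\rfloor$ and $\lambda=\mu/(1-q)^2$. If $p$ is odd, the spare coordinate appears only in the terms proportional to $\mu$. Every orthogonal matrix $W$ satisfies

$$\frac\lambda2\|(I-qW)x\|^2=\frac\mu2\|x\|^2+\frac{\lambda q}2\|x-Wx\|^2. \tag{5.1}$$

The Hessian of this function lies between $\mu I$ and $\lambda(1+q)^2I=LI$. The examples have two scalar parameters, $\chi\in[0,1]$ and $\alpha\ge0$.

**Consensus problem.** Label two nodes at distance $\Delta$ as 1 and 2. Write $x=(u,w)$. Every node has the term $\frac{\mu}{2n}\|x\|^2$. Nodes 1 and 2 have, respectively, the additional terms

$$\chi\frac{\lambda q}2\|w-Uu\|^2,\qquad
\chi\frac{\lambda q}2\|u-Vw\|^2-\alpha\lambda v_0^T(u-qVw).$$

Take $W(u,w)=(Vw,Uu)$. For $\chi=1$, identity (5.1) shows that the total cost is $\frac\lambda2\|(I-qW)x-\alpha(v_0,0)\|^2$ up to a constant. Its minimizer satisfies $w=qUu$ and $u=\alpha v_0+qVw$. Thus $u=\alpha\bar u$, with $\theta=q^2$ in (4.1).

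**Coupled problem.** Label two adjacent nodes as 1 and 2. Write $x^1=(u,w)$ and $x^2=(u',w')$. Use the penalty $g^{1,2}=\frac{\lambda q}2\|x^1-x^2\|^2$ and set the other couplings to zero. Every node has the term $\frac\mu2\|x^i\|^2$. Nodes 1 and 2 also have

$$\chi\frac{\lambda q}2\|w-Uu\|^2-\alpha\lambda v_0^Tu,\qquad
\chi\frac{\lambda q}2\|u'-Vw'\|^2+\alpha\lambda q\,v_0^Tu'.$$

Apply (5.1) with $W(u,w,u',w')=(u',Uu,Vw',w)$. For $\chi=1$, the minimizer satisfies

$$w=qUu,\qquad w'=qw,\qquad u'=qVw',\qquad u=\alpha v_0+qu'.$$

Thus $u=\alpha\bar u$, now with $\theta=q^4$. On two nodes, this is an instance of the penalized resource allocation problem in [1].

Both examples satisfy Assumption 1 for all $\chi\in[0,1]$. The minimizer is zero when $\alpha=0$, and has norm at most $2\alpha\|\bar u\|$ when $\chi=1$.

## 6. Conclusions

For high-dimensional quadratic consensus problems with drifting Hessians and subquadratic traffic, backward Euler prediction with a Hessian-free correction is optimal up to a constant among all methods with the same number of rounds. For two nodes in high dimension, the factor $\sqrt\kappa$ is also necessary in the total number of bits. We have not optimized the exponents 16 and 17. The factor $\log p$ in the bit complexity and the exact rate for problem (2.1) remain open.

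## Supplementary

### A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $Z=\zeta I-2\nabla^2F/(L-\mu)$, so that $\|Z\|\le1$. Let $e_j=\tau_j(y_j-x^*)$ and $\xi_j=g_j-\nabla F(y_j)$. Since $\tau_1=\zeta$ and $\tau_{j+1}=2\zeta\tau_j-\tau_{j-1}$, iteration (3.1) gives

$$e_1=Ze_0-\frac{2\xi_0}{L-\mu},\qquad e_{j+1}=2Ze_j-e_{j-1}-\frac{4\tau_j\xi_j}{L-\mu}.$$

We show by induction that $\|e_j\|\le2R$ for $j\le J$. If this holds at index $i$, the sum of the rounded integer vectors has entries of magnitude at most

$$\frac{2LR}{\tau_i\omega_i}+\frac n2<12J^2n\sqrt p.$$

It is therefore decoded correctly, and $\|\xi_i\|\le n\sqrt p\,\omega_i$.

On $[-1,1]$, the Chebyshev polynomials of degree $a$ of the first and second kinds are bounded by $1$ and $a+1$, respectively. Solving the recurrence gives

$$\|e_j\|\le R+\sum_{i<j}(j-i)\frac{4\tau_i\|\xi_i\|}{L-\mu}\le2R.$$

Finally, $1/\tau_J\le2q^J$. □

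**Proof of Theorem 1.** Extend $x^*$ by zero to negative times. Its second differences with step $Nh$ have norm at most $\sigma(Nh)^2=R/2$. If $z_{l-1}$ and $z_{l-2}$ have errors at most $R/6$, the prediction has error at most $R$. Lemma 1 and induction give

$$\|z_l-x^*(t_{lN})\|\le4q^JR\le R/6\qquad\text{for all }l.$$

Put $\rho=q^{K/\Delta}$. If $N=1$, the error is at most $24\sigma h^2\rho$, and $J\le K$.

If $N\ge2$, minimality of $N$ gives $\rho^{N-1}>q/24\ge1/72$. Hence $\rho>1/72$, $N\le C/(1-\rho)$ and $J\le C\sqrt\kappa$. The extrapolated output has error at most

$$3\sigma(Nh)^2+5R/6\le C\sigma h^2\Psi(\rho).$$

In both cases, a message contains at most $n$ vectors of residues modulo $Q$. This gives the stated length. □

### B. Proof of Proposition 1

Let $O_j=U$ for even $j$ and $O_j=V$ for odd $j$, and define $v_{j+1}=O_jv_j$. Then

$$\bar u=\sum_{i\ge0}\theta^iv_{2i}.$$

We will show that vectors far along this chain are almost orthogonal to every low-dimensional subspace that the parties can identify.

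Condition on the random seeds, so that the protocol is deterministic, and replace $b$ by $b+d$. Set

$$i_0=\lceil s+C_1\log2\ell\rceil,\quad M=2\lceil i_0+C_1\ell\log2\ell\rceil,\quad \delta=c_1M^{-3},\quad r=\lfloor\delta^2d\rfloor.$$

We choose $C_1$ large, then $c_1$ small, and finally $c_0$ small. Since $M^{15}\le C(s+\ell)^{16}$, we may assume

$$d\le b\le c_2\delta^5d^2 \tag{B.1}$$

for an absolute constant $c_2$ as small as needed. The constants multiplying $\delta$ in Steps 2–4 do not depend on these choices.

We use the following concentration inequality [19, Theorem 5.17]. If $W$ is Haar-distributed on $SO(d')$, $d'\ge3$, and $f$ is $a$-Lipschitz in the Frobenius norm, then

$$\Pr\{f(W)\ge\mathbb Ef(W)+t\}\le\exp(-cd't^2/a^2)\qquad(t>0). \tag{B.2}$$

#### Step 1. Records

A *record* is a public history generated by a bounded number of steps. Each step belongs to the owner of a matrix $O\in\{U,V\}$ and has one of two forms.

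- A *message* is a bit string that depends on $O$ and the preceding record.
- A *disclosure* is a pair $(z,Oz)$, where $z$ is a function of the preceding record.

The preceding record determines the owner, the form and the message length. The vector $v_0$ is appended when it is revealed. All functions are Borel. Disclosures are used only in the analysis.

For a given $O$, let $E$ be the span of the vectors $z$ whose images under $O$ have been disclosed. Let $\pi_O$ be Haar measure conditioned on these images. Under $\pi_O$, the matrix is a fixed rotation composed with a Haar rotation of $E^\perp$.

**Lemma 2.** *Given a record with at most $b'$ message bits, $U$ and $V$ are conditionally independent. Their conditional laws have the form $\pi_O(\cdot\mid\mathcal A_O)$, where*

$$\mathbb E\log\frac1{\pi_O(\mathcal A_O)}\le b'.$$

*Proof.* Pad the messages to a common length. Fix a candidate bit string, and generate a record by reading the messages from that string. The disclosures are then adaptive queries to $U$ and $V$. Each query is determined by the earlier answers and, once revealed, by $v_0$. Given these data, the matrices therefore have law $\pi_U\otimes\pi_V$.

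The candidate is the true string exactly when each party's messages agree with its matrix. Given the answers, this is a product event $\mathcal A_U\times\mathcal A_V$. This proves the claim about the conditional laws.

Each candidate contributes at most one to $\mathbb E[1/(\pi_U(\mathcal A_U)\pi_V(\mathcal A_V))]$. This expectation is thus at most $2^{b'}$, and Jensen's inequality finishes the proof. □

Call a record *admissible* if it always has at most $\delta^4d^2$ message bits and at most $r$ disclosures. Step 5 checks that all records used below are admissible.

#### Step 2. Removing the spread part of a vector

**Lemma 3.** *Let $\mathcal H$ be an admissible record. Let $v$ be a random unit vector and $S$ a random subspace of dimension at most $2r$. Suppose $(v,S)$ is conditionally independent of $O$ given $\mathcal H$. Then there is an $r$-dimensional subspace $T\subset E^\perp$, determined by $\mathcal H$, such that*

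$$\mathbb E\|P_SOv\|^2\le\mathbb E\|P_SOP_{E\oplus T}v\|^2+C\delta.$$

*Proof.* Let $T$ be spanned by $r$ leading eigenvectors in $E^\perp$ of $\mathbb E[P_{E^\perp}vv^TP_{E^\perp}\mid\mathcal H]$. This matrix has trace at most one. The remainder $\tilde v=v-P_{E\oplus T}v$ therefore satisfies $\mathbb E[\tilde v\tilde v^T\mid\mathcal H]\preceq I/r$.

Fix $\mathcal H$. For a deterministic matrix $X$, define

$$f(X)=\big(\mathbb E[\|P_SX\tilde v\|^2\mid\mathcal H]\big)^{1/2}.$$

This is a seminorm bounded by $\|X\|_F/\sqrt r$, so it is $r^{-1/2}$-Lipschitz. For an independent $X\sim\pi_O$, the direction of $X\tilde v$ is uniform in $(OE)^\perp$. Hence $\mathbb E_{\pi_O}f^2\le2r/(d-r)$.

Conditioning on $\mathcal A_O$ multiplies the tail bound (B.2) by at most $1/\pi_O(\mathcal A_O)$. Integrating the minimum of this bound and one gives

$$\mathbb E[f(O)^2\mid\mathcal H]\le\frac{4r}{d-r}+\frac{C}{rd}\Big(1+\log\frac1{\pi_O(\mathcal A_O)}\Big).$$

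By conditional independence and Lemma 2, $\mathbb E\|P_SO\tilde v\|^2\le C\delta^2$. The claim follows from the triangle inequality and $(x+y)^2\le x^2+3y$ for $x,y\in[0,1]$. □

#### Step 3. One exchange advances the chain by one step

For a record $\mathcal F$ containing $v_0$ and for $1\le j\le M$, define

$$\phi_j(\mathcal F)=\sup_S\mathbb E\|P_Sv_j\|^2.$$

The supremum is over subspaces of dimension at most $2r$ that are functions of $\mathcal F,v_1,\dots,v_{j-1}$ and $O_j$. Note that $O_j$ is the matrix that did not produce $v_j$.

We now let an exchange include disclosures. In an exchange, each party takes a sequence of steps without seeing the other party's new steps.

**Lemma 4.** *If $\mathcal F'$ extends $\mathcal F$ by one exchange, possibly empty, then*

$$\phi_{j+1}(\mathcal F')\le\phi_j(\mathcal F)+C\delta\qquad(1\le j<M).$$

*Proof.* Let $S$ be allowed in the definition of $\phi_{j+1}(\mathcal F')$. Form $\mathcal H$ from $\mathcal F$, the new steps of the owner of $O_j$, and disclosures of $v_1,\dots,v_{j-1}$.

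The pair $(v_j,S)$ is a function of $\mathcal H$ and the other matrix $O_{j-1}=O_{j+1}$. By Lemma 2, it is conditionally independent of $O_j$. Lemma 3 gives

$$\mathbb E\|P_Sv_{j+1}\|^2\le\mathbb E\|P_{E\oplus T}v_j\|^2+C\delta.$$

The subspace $E\oplus T$ has dimension at most $2r$ and is a function of $\mathcal F,v_1,\dots,v_{j-1},O_j$. The expectation on the right is therefore at most $\phi_j(\mathcal F)$. □

Let $\mathcal F_0$ consist of the preliminary communication and $v_0$. Apply Lemma 3 with $v=v_0$, $O=U$ and the record just before $v_0$ is revealed. Since $v_0$ is uniform and independent of that record, $\phi_1(\mathcal F_0)\le2r/d+C\delta$. Empty exchanges then give

$$\phi_j(\mathcal F_0)\le Cj\delta\qquad(1\le j\le M). \tag{B.3}$$

After $t$ further exchanges, Lemma 4 gives $\phi_j\le Cj\delta$ for all $t<j\le M$. This is the estimate needed in case (a).

#### Step 4. Short conversations

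In case (b), the number of rounds is unrestricted. We cut the communication into pieces of at most $\gamma d$ bits, for a small absolute constant $\gamma$. Before each piece, we disclose directions in which the matrices have become predictable.

A *guess against $O$* at a record $\mathcal F$ consists of:

1. a message of $\lfloor\gamma d\rfloor$ bits from the owner of $O$;
2. at most $M$ further disclosures of $O$;
3. a vector $z\perp E$ and a subspace $S'\perp OE$ of dimension at most $2r$, determined by the resulting history.

Here $E$ includes the new disclosures. All three parts may also depend on the other matrix $O'$. The guess *succeeds* if $\|P_{S'}Oz\|>\|z\|/2$. A record is *clean* if every guess against either matrix has overall success probability at most $\delta$.

For fixed $z$ and $S'$, with $\dim E\le r$, the mean of $\|P_{S'}Oz\|$ under $\pi_O$ is at most $\|z\|/4$. By (B.2), we can fix an absolute $\gamma\in(0,1)$ such that

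$$\pi_O\{\|P_{S'}Oz\|>\|z\|/2\}\le2^{-2\gamma d}. \tag{B.4}$$

**Lemma 5.** *One can insert an exchange before each piece so that the piece starts from a clean record. These exchanges together use at most $Cb/\delta$ bits and $CMb/(\delta d)$ disclosures.*

*Proof.* Suppose some guess against $O$ at the current record $\mathcal F$ succeeds with probability greater than $\delta$. By conditional independence, $(\mathcal F,O,O')$ has the same law as $(\mathcal F,O,\psi(\mathcal F,\omega))$, for a Borel map $\psi$ and an independent uniform variable $\omega$. Fixing a suitable $\omega$ gives a guess that does not use $O'$ and still succeeds with probability greater than $\delta$.

The owner of $O$ tests this guess privately and announces the outcome with one bit. On success, the owner also sends the guess's message, makes its disclosures, and discloses $Oz$. Call this a *trial*. Repeat until no such guess against $O$ remains. This stopping condition concerns overall probabilities, so the number of trials is not random.

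Both parties do this separately from the same starting record, so their steps form one exchange. The combined record is clean, because a guess that sees $O'$ can reproduce the steps of its owner. The original protocol ignores all inserted steps.

It remains to bound the number of trials. Suppose their total number, over both parties and all pieces, reaches

$$n_0=\lceil6b/(\gamma\delta d)\rceil,$$

and stop there. By (B.1), there have been at most $n_0(M+1)\le r$ disclosures. The number $X$ of successful trials satisfies $\mathbb EX>\delta n_0$.

If $X\ge i$, the messages up to the $i$th success have total length at most $b+n_0+\gamma di$. Fix a padded candidate string and read the messages from it, as in Lemma 2. Given the earlier disclosures, each announced success really occurs with probability at most $2^{-2\gamma d}$, by (B.4). Whether it occurs is determined by the disclosure of $Oz$. A union bound over strings gives

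$$\Pr\{X\ge i\}\le2^{b+n_0-\gamma di}.$$

Summing the minimum of this bound and one, and using $b\ge d$ and $\gamma\delta d\ge2$, we obtain

$$\mathbb EX\le\frac{b+n_0}{\gamma d}+2\le\frac{3b}{\gamma d}+\frac{\delta n_0}2\le\delta n_0.$$

This is a contradiction. There are thus fewer than $n_0$ trials, each with at most $1+\gamma d$ bits and $M+1$ disclosures. □

**Lemma 6.** *Suppose $\mathcal F$ is clean, and $\mathcal F'$ extends it by at most $\gamma d$ message bits in any number of rounds, with no disclosures. Then*

$$\phi_{j+1}(\mathcal F')\le\tfrac34\phi_j(\mathcal F)+\tfrac14\phi_j(\mathcal F')+C\delta\qquad(1\le j<M).$$

*Proof.* Let $S$ be allowed for $\phi_{j+1}(\mathcal F')$. Apply Lemma 3 with $O=O_j$, $v=v_j$ and $\mathcal H=(\mathcal F',v_1,\dots,v_{j-1})$. Put

$$z=P_Tv_j,\qquad S'=P_{(OE)^\perp}S.$$

This pair is a guess against $O$ at $\mathcal F$. Its message is the whole new conversation, and its disclosures are the applications of $O$ needed to compute $v_1,\dots,v_{j-1}$. Everything else is computed from the other matrix. The guess therefore succeeds with probability at most $\delta$.

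When it fails, the inclusion $S\subset OE\oplus S'$ gives

$$\begin{aligned}
\|P_SOP_{E\oplus T}v_j\|^2
&\le\|P_Ev_j\|^2+\|P_{S'}Oz\|^2\\
&\le\|P_Ev_j\|^2+\tfrac14\|z\|^2\\
&=\tfrac34\|P_Ev_j\|^2+\tfrac14\|P_{E\oplus T}v_j\|^2.
\end{aligned}$$

The conversation contains no disclosures, so $E$ is determined by $\mathcal F,v_1,\dots,v_{j-1}$. The last two squared norms thus have expectations at most $\phi_j(\mathcal F)$ and $\phi_j(\mathcal F')$, respectively. Success contributes at most $\delta$, and Lemma 3 adds $C\delta$. □

Let $\mathcal F_t$ be the record after $t$ pieces, including the inserted exchanges. Lemmas 4 and 6 give, for $2\le j<M$,

$$\phi_{j+1}(\mathcal F_{t+1})\le\tfrac34\phi_{j-1}(\mathcal F_t)+\tfrac14\phi_j(\mathcal F_{t+1})+C\delta.$$

Induction on $t$, and then on $j$, yields

$$\phi_j(\mathcal F_t)\le2^{3t-j}+Cj\delta. \tag{B.5}$$

Indeed, the case $t=0$ is (B.3), and the bound is trivial for $t\ge1$ and $j\le2$. The inductive step uses $\frac34\cdot2+\frac14\cdot8\le4$. For small $c_0$, case (b) requires at most $s/2+1$ pieces.

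#### Step 5. The output misses the tail

Since $\|\bar u\|\le\ell$, projecting $\hat u$ onto the ball of radius $\ell$ cannot increase its error. Round the result to a point $\tilde u$ of a net with mesh $\theta^{i_0}/10$. Such a net has at most $(30\ell\theta^{-i_0})^d\le2^{CdM}$ points. Announce $\tilde u$ in one last exchange, and call the final record $\mathcal F$.

Every record used in the proof has at most $Cb/\delta+CdM$ bits and $CMb/(\delta d)+M$ disclosures. By (B.1), all are admissible.

In either case (a) or case (b), Lemma 4, (B.3) and (B.5) give

$$\phi_j(\mathcal F)\le2^{2s+4-j}+Cj\delta\qquad(1\le j\le M).$$

Put $\eta=10^{-3}$. Since $M\ge\ell$, we can choose $C_1$ and $c_1$ so that

$$\ell\sqrt{\phi_j(\mathcal F)}\le\eta\quad(2i_0\le j\le M),\qquad
\ell\sqrt{\phi_j(\mathcal F_0)}\le\eta\quad(1\le j\le M),\qquad
\ell\theta^{M/2-i_0}\le\eta. \tag{B.6}$$

Orthogonality of $VU$ implies

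$$(1-\theta^2)\|\bar u\|^2=1+2\sum_{i\ge1}\theta^i\langle v_0,v_{2i}\rangle.$$

By (B.6), with $S$ equal to the span of $v_0$, the last term has expected absolute value at most $4\eta$. Markov's inequality gives $\ell/4\le\|\bar u\|^2\le2\ell$ with probability at least $0.99$.

Finally, put

$$y=\tilde u-\sum_{i<i_0}\theta^iv_{2i},\qquad
w=\sum_{i\ge i_0}\theta^iv_{2i}=\theta^{i_0}(VU)^{i_0}\bar u.$$

The span $S$ of $y$ is allowed for $\phi_j(\mathcal F)$ whenever $2i_0\le j\le M$. Hence (B.6) gives $\mathbb E\|P_Sw\|\le2\eta\theta^{i_0}$. With probability at least $0.98$, we have $\|P_Sw\|\le\theta^{i_0}/10$.

On both events, using $\|y-w\|\ge\|w\|-\|P_Sw\|$ and $\|w\|=\theta^{i_0}\|\bar u\|$, we obtain

$$\|\hat u-\bar u\|\ge\|y-w\|-\frac{\theta^{i_0}}{10}
\ge\theta^{i_0}\Big(\|\bar u\|-\frac15\Big)\ge\frac14\theta^{i_0}\sqrt\ell.$$

Since $\theta\ge1/81$, we have $\log(1/\theta)\le C/\ell$, and therefore $\theta^{i_0}\ge c\theta^s$. This proves (4.2). □

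### C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Use the examples of Section 5, with $\theta=q^2$ for (2.2) and $\theta=q^4$ for (2.1). Let $\Delta'$ be the distance between nodes 1 and 2, which is $\Delta$ or $1$, respectively. Thus $m=\min\{K/\Delta',C_0B/p\}$. Put

$$\rho=\theta^{m/2},\qquad N=\Big\lfloor\frac1{1-\rho}\Big\rfloor,\qquad
N_0=\Big\lceil\frac{2L}{\nu h}\Big\rceil,\qquad s=\frac{\lceil Nm\rceil}2.$$

The inequality $1/(1-\rho)\le1+1/\log(1/\rho)$ gives

$$N\le1+\sqrt\kappa/m,\qquad s+\ell\le C(m+\sqrt\kappa). \tag{C.1}$$

Moreover, $N^2\rho^N\ge c\Psi(\rho)$. For $\rho<1/2$ this follows from $N=1$. Otherwise, it follows from $N\ge1/(2(1-\rho))$ and $\rho^N\ge1/4$.

*The random instance.* Divide time into epochs of $2N_0+2N$ sampling periods. Draw fresh independent $U,V,v_0$ for each epoch. An epoch has three parts.

1. For $N_0$ periods, keep $\alpha=0$ and raise $\chi$ smoothly from 0 to 1, with $|\dot\chi|\le2/(N_0h)$.
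2. For $2N$ periods, keep $\chi=1$ and let $\alpha$ follow a fixed smooth bump, rescaled to this interval. Its value at the midpoint is $a=c\sigma(Nh)^2/\sqrt\ell$. Omit the bump if $\|\bar u\|^2>2\ell$.
3. For $N_0$ periods, keep $\alpha=0$ and lower $\chi$ to 0 in the same way.

Choose these profiles to be flat at their endpoints. The local Hessians change at rate at most $L|\dot\chi|\le\nu$. Also, $\|\ddot x^*\|\le Ca\sqrt\ell/(Nh)^2\le\sigma$ if the constant in $a$ is small. Every realization therefore satisfies Assumptions 1–3.

*The reduction.* Condition on the method's seeds and on all earlier epochs. Consider the run up to the midpoint of the current epoch, with the bump always present. It agrees with the actual run whenever $\|\bar u\|^2\le2\ell$.

Alice simulates node 1 and Bob simulates node 2. Each publishes all messages sent by that node. Both can then simulate the other nodes, whose costs are public. The vector $v_0$ is not needed until the first sample inside the bump. This is a protocol with at most $2B(N_0+N)$ bits. By (4.3) and (C.1), it meets the total bit condition of Proposition 1.

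After $v_0$ is revealed, there are $NK$ network rounds and at most $2NB$ published bits. A message sent by one of the two nodes in round $j$ cannot affect the other's messages before round $j+\Delta'$. Each block of $\Delta'$ rounds is therefore one exchange.

If $m=K/\Delta'$, case (a) applies. If $m=C_0B/p$, then $2NB\le12sd/C_0$, so case (b) applies with $C_0=12/c_0$.

Let $\hat u$ be the first $d$ coordinates of node 1's output at the midpoint, divided by $a$. By (4.2), with probability at least $9/10$ the bump is present and the error is at least

$$ca\theta^s\sqrt\ell\ge c\sigma h^2N^2\rho^N\ge c\sigma h^2\Psi(\rho).$$

This probability bound holds conditionally on all earlier epochs, so the event occurs infinitely often almost surely. By Fubini's theorem, some fixed realization of the costs has this property for almost all seeds. Since $\rho=q^m$ for (2.2) and $\rho=q^{2m}$ for (2.1), the theorem follows. □

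**Proof of Theorem 3.** Use the consensus example with $n=2$, $\chi=1$, $\theta=q^2$ and $\alpha=1/(2\sqrt\ell)$. Each local Hessian lies between $\frac\mu2I$ and $(\frac\mu2+2\lambda q)I=\frac L2I$.

On the event (4.2), we have $\|x^*\|\le\sqrt2\,\alpha\|\bar u\|\le1$, and the error is at least $c_3\theta^s$ for an absolute $c_3>0$. Choose $s$ so that $c_3\theta^s=2\varepsilon$. For sufficiently small $\varepsilon$,

$$2s=\frac{\log(c_3/(2\varepsilon))}{\log(1/q)},\qquad c\Lambda\le s\le s+\ell\le C\Lambda.$$

Since $p\ge C\Lambda^{17}$, a protocol violating (i) satisfies the hypotheses of Proposition 1(b). A protocol violating (ii) satisfies those of Proposition 1(a). In either case, with probability at least $9/10$ the instance is valid and the protocol fails. This contradicts a failure probability of at most $1/2$ on every valid instance. □
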